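# The Communication Price of Granular Gain in Distributed Nearest Lattice Point Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ nodes observes one coordinate of a vector that is uniformly distributed on a cube, and the nodes broadcast messages interactively until they agree on a quantized value. We determine, to leading order, how the entropy of this communication grows as the quantizer approaches the Shannon lower bound. If the quantizer is within $\epsilon$ of that bound, then every protocol, for every codebook and dimension, needs $\frac12\log(1/\epsilon)-O(1)$ nats per node in excess of the bound. If the nearest codeword must be found without error, the requirement doubles to $\log(1/\epsilon)-O(1)$. For sufficiently large $n$, lattices attain the first bound within a constant, in a single round, and the second within $\log\log(1/\epsilon)+O(1)$. For each individual lattice, the high-resolution excess cost per node of exact search equals a geometric parameter $\beta$ of the Voronoi cell, up to $O(\log(\beta+2))$. The first bound has counterparts for the Gaussian source and the Gaussian channel. In contrast, some lattices with unbounded nominal coding gain can be searched exactly at vanishing excess cost per node.

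## I. Introduction

A lattice quantizer maps a vector $x\in\mathbb R^n$ to the closest point of a lattice $\Lambda$. Its advantage over rounding each coordinate separately is called the granular gain. At high resolution this gain can approach 1.53 dB, or 0.254 bit per coordinate [2], [3]. To collect it, the coordinates must be processed jointly.

Vaishampayan and Bollauf [1] asked what joint processing costs when node $i$ of a network knows only $x_i$. For $n=2$ they gave an interactive protocol that finds the nearest lattice point without error, using finitely many bits on average. They found the hexagonal lattice to be the most expensive one for this protocol, and suggested that better lattices, for quantization or for communication, cost more. Their evidence concerns particular protocols in the plane. Our objective is to decide whether such a law holds for all protocols and dimensions, and to find the exchange rate.

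The average cost of interactive computation is a classical subject [4], [5]. For lattices, the distributed computation of the Babai point is treated in [6], and a converse for one step of the planar protocol is given in [7]. For a linear classifier with $n$ nodes, [8] gives a lower bound of one bit per node. Li and El Gamal [9] analyze dyadic partitions of a convex set through the largest cube that fits around a random point. Our parameter $\beta$ is a variant of their erosion entropy in which the shape of the box may depend on the point. Communication between scalar encoders is studied in [10], [11], and the loss from noninteractive quantization of channel outputs in [12]. To our knowledge, no earlier lower bound for interactive protocols grows as the granular gain approaches its limit.

Let $\epsilon$ denote the amount by which the rate of a quantizer exceeds the Shannon lower bound. Messages are broadcast and their cost is measured by entropy. Unless stated otherwise, the source is uniform on a cube. Our contributions are these.

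- **Any quantizer.** Every protocol needs $\frac12\log(1/\epsilon)-O(1)$ excess nats per node, whatever its codebook, encoding rule and number of rounds (Theorem 1). In large dimensions one round attains this within a constant (Theorems 2 and 6). The same holds for a Gaussian source whose distortion is bounded away from its variance.
- **Exact search.** If the cells are convex, as they are for the nearest codeword rule, every zero-error protocol needs $\log(1/\epsilon)-O(1)$ excess nats per node (Theorem 4). In large dimensions, lattices attain this up to $\log\log(1/\epsilon)+O(1)$ (Theorem 6). The converse rests on an inequality for convex bodies: if the uniform law on a body is nearly Gaussian, then the axis-parallel boxes that fit around a typical point are small (Theorem 3).
- **Each lattice.** One bisection protocol is nearly optimal for every lattice, in every orientation. The optimal high-resolution excess cost per node lies between $\beta-1$ and $\beta+\log(\beta+2)+2.5$ (Theorem 5).
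- **Communication.** At a fixed signal-to-noise ratio, decoding within $\epsilon$ of the Gaussian channel capacity costs $\frac12\log(1/\epsilon)+O(1)$ excess nats per node for long codes (Theorem 7). Nominal coding gain obeys no such law: it can grow like $n^{1/3}$ while the excess cost of exact search tends to zero (Theorem 8).

Sec. II fixes notation and Sec. III describes the model. Arbitrary quantizers are treated in Sec. IV. The converse for exact search is in Sec. V, and the matching protocols are in Sec. VI. Sec. VII considers codes and lattices for communication. A discussion and conclusions follow in Secs. VIII and IX.

## II. Mathematical Preliminaries

Logarithms are natural unless a base is shown. We write $H$ for entropy, $h$ for differential entropy and $\mathrm{KL}$ for relative entropy. A *box* is a product of intervals. All lattices have full rank. The Voronoi cell of $\Lambda$ at the origin is $\mathcal V$, and $y_v(x)$ is the lattice point nearest to $x$.

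Let $K\subset\mathbb R^n$ be a convex body and let $U$ be uniform on $K$. Its second moment and its *space-filling loss* are

$$
D_K=\frac1nE\|U-EU\|^2,\qquad \epsilon(K)=\frac12\log\frac{2\pi eD_K}{\operatorname{vol}(K)^{2/n}}>0 .
$$

A direct calculation, as in [3], gives

$$
n\,\epsilon(K)=\min_{m,v}\mathrm{KL}\big(U\,\|\,\mathcal N(m,vI)\big). \tag{1}
$$

Call $r\in[0,\infty)^n$ *feasible at $x$* if $x+\prod_i[-r_i,r_i]\subset K$. The feasible vectors form a compact convex set. For $x$ in the interior of $K$, the strictly concave function $\sum_i\log r_i$ has a unique maximizer $r(x)$ on this set. Define

$$
M_K(x)=\prod_{i=1}^n2r_i(x),\qquad \beta(K)=\frac1nE\log\frac{\operatorname{vol}(K)}{M_K(U)}\ \ge 0 . \tag{2}
$$

Thus $M_K(x)$ is the volume of the largest box in $K$ centered at $x$. Both $\epsilon(K)$ and $\beta(K)$ are invariant under translation and dilation. We put $\epsilon(\Lambda)=\epsilon(\mathcal V)$ and $\beta(\Lambda)=\beta(\mathcal V)$.

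Let $\|\cdot\|_{\mathcal V}$ be the norm with unit ball $\mathcal V$. For $U$ uniform on $\mathcal V$ we have $\Pr\{\|U\|_{\mathcal V}\le t\}=t^n$ on $[0,1]$. Hence

$$
E\log\frac1{1-\|U\|_{\mathcal V}}=\sum_{j=1}^n\frac1j\le1+\log n. \tag{3}
$$

Since $M_{\mathcal V}(x)\ge(1-\|x\|_{\mathcal V})^nM_{\mathcal V}(0)$, it follows that $\beta(\Lambda)<\infty$.

As $A\to\infty$, the number of Voronoi cells inside $[0,A]^n$ and the number that meet it are both $(1+o(1))A^n/\operatorname{vol}(\mathcal V)$. Therefore the average over the cube of a nonnegative, locally integrable, $\Lambda$-periodic function tends to its average over $\mathcal V$.

Finally, let $Z$ be a standard normal variable. The convolution of two symmetric unimodal functions is largest at the origin, so for every real $m$,

$$
2\log E|Z-m|^{-1/2}\le2\log\frac{\Gamma(1/4)}{2^{1/4}\sqrt\pi}<1.09. \tag{4}
$$

## III. Communication Model and Source Model

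### A. Protocols

Node $i$ observes $X_i$. All nodes share a random variable $S$ independent of $X$. At each step, $S$ and the earlier messages determine whether the protocol stops and, if not, which node speaks. That node broadcasts a symbol from a countable alphabet. The symbol is a measurable function of its observation, $S$ and the earlier messages.

The protocol must stop with probability one. Its transcript is $T$, and its output $Y$ is a function of $(T,S)$. Its *rate* per node is

$$
\zeta=\frac1nH(T\mid S).
$$

As in [1], this corresponds to ideal entropy coding. A lower bound on $\zeta$ also bounds the expected length of any prefix-free implementation.

We use the rectangle property [4]. For fixed $S$, the inputs that produce a given transcript form a product set $\mathcal R=\mathcal A_1\times\dots\times\mathcal A_n$, and different transcripts give disjoint sets. The sets $\mathcal A_i$ need not be intervals.

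### B. Source Model

The $X_i$ are independent with a common density $f$, which is either uniform on $[0,A]$ or $\mathcal N(0,\sigma^2)$. The Shannon lower bound at distortion $D$ is

$$
R_0(D)=h(f)-\tfrac12\log(2\pi eD).
$$

In the Gaussian case we take $D<\sigma^2$, so that $R_0$ is the rate-distortion function.

A protocol with output $Y\in\mathbb R^n$ has *loss at most $\epsilon$* at distortion $D$ if

$$
E\|X-Y\|^2\le nD,\qquad H(Y\mid S)\le n\big(R_0(D)+\epsilon\big). \tag{5}
$$

Its *excess rate* is $\zeta-R_0(D)$. The loss measures the quality of the quantizer, and the excess rate measures the communication spent on computing it.

For a lattice and the uniform source, define the *cost of exact search*

$$
c(\Lambda)=\limsup_{A\to\infty}\ \inf\left[\zeta-\frac1n\log\frac{A^n}{\operatorname{vol}(\mathcal V)}\right],
$$

where the infimum is over protocols with $Y=y_v(X)$ almost surely. The subtracted term equals $R_0(D_{\mathcal V})+\epsilon(\Lambda)$ and is asymptotically the entropy per node of the answer. Thus $nc(\Lambda)$ corresponds to the Stage-II rate of [1], with no requirement that the protocol begin by finding a Babai point.

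## IV. Communication Rate of an Arbitrary Quantizer

### A. A Lower Bound

The error of a good quantizer is nearly Gaussian. Given the transcript, however, each coordinate has the source density restricted to a set. The next lemma shows that these two densities can be close only when the set is small.

**Lemma 1.** *Let $p,q$ be probability densities on $\mathbb R$ with $\log(p(x)/q(x))=\pm\frac a2(x-m)^2+b$ wherever $p(x)>0$, where $a>0$. If $X\sim p$, then for every $\epsilon>0$,*

$$
E\log\frac{a|X-m|}{p(X)}\le\frac{\mathrm{KL}(p\|q)}{2\epsilon}+\frac12\log(16\pi\epsilon)+\frac\epsilon6 .
$$

*Proof:* Let $u(x)$ be the quadratic in the statement, let $\psi(t)=e^{-t}-1+t\ge 0$, and put $\lambda=1/(2\epsilon)$. Since $Ee^{-u(X)}\le1$, we have $E\psi(u(X))\le\mathrm{KL}(p\|q)$. The map $u$ is at most two-to-one, so Jensen's inequality gives

$$
E\log\frac{|u'(X)|\,e^{-\lambda\psi(u(X))}}{p(X)}\le\log\Big(2\int_{\mathbb R}e^{-\lambda\psi(t)}dt\Big).
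$$

The integral equals $e^\lambda\lambda^{-\lambda}\Gamma(\lambda)$. By Stirling's bound it is at most $\sqrt{2\pi/\lambda}\,e^{1/(12\lambda)}$. Rearranging proves the lemma. ∎

**Theorem 1.** *Let $\kappa=1$ for the uniform source and $\kappa=1-D/\sigma^2$ for the Gaussian source. For every $n$ and $\epsilon>0$, every protocol with loss at most $\epsilon$ at distortion $D$ satisfies*

$$
\zeta-R_0(D)\ \ge\ \frac12\log\frac1\epsilon+\log\kappa-2.2\,(1+\epsilon).
$$

*Proof:* We may assume that $\zeta<\infty$. Let $\gamma_y=\mathcal N(y,DI)$. Since $Y$ is a function of $(X,S)$, (5) gives

$$
E\,\mathrm{KL}\big(P_{X|Y,S}\,\|\,\gamma_Y\big)=H(Y|S)-nh(f)+\frac n2\log(2\pi D)+\frac{E\|X-Y\|^2}{2D}\le n\epsilon. \tag{6}
$$

Fix $(Y,S)=(y,s)$ and let $P$ be the conditional law of $X$. It is carried by the disjoint product sets $\mathcal R$ of the transcripts with output $y$. By the chain rule,

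$$
\mathrm{KL}(P\|\gamma_y)=\sum_{\mathcal R}P(\mathcal R)\log\frac{P(\mathcal R)}{\gamma_y(\mathcal R)}+\sum_{\mathcal R}P(\mathcal R)\sum_{i=1}^n\mathrm{KL}(p_i\|q_i). \tag{7}
$$

Here $p_i$ and $q_i$ are the densities of $f$ and $\mathcal N(y_i,D)$ conditioned on $\mathcal A_i$. The first sum is nonnegative because $\sum_{\mathcal R}\gamma_y(\mathcal R)\le1$. Hence $\sum_iE\,\mathrm{KL}(p_i\|q_i)\le n\epsilon$.

Lemma 1 applies to $(p_i,q_i)$ with $a=\kappa/D$ and $m=y_i/\kappa$. Also,

$$
\sum_iE\log\frac1{p_i(X_i)}=h(X|T,S)=n\big(h(f)-\zeta\big).
$$

Put $\xi_i=(X_i-Y_i/\kappa)/\sqrt D$. Averaging the lemma over nodes and transcripts yields

$$
h(f)-\zeta+\log\frac{\kappa}{\sqrt D}+\frac1n\sum_iE\log|\xi_i|\le\frac12\log(16\pi e\epsilon)+\frac\epsilon6. \tag{8}
$$

Under $\gamma_y$, the $\xi_i$ are independent normal variables of unit variance. Apply the variational inequality $E_PF\le\mathrm{KL}(P\|\gamma_y)+\log E_{\gamma_y}e^F$ to $F=-\frac12\sum_i\log|\xi_i|$. With (4) and (6), this gives

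$$
\frac1n\sum_iE\log|\xi_i|\ge-2\epsilon-1.09.
$$

Substituting in (8), we obtain $\zeta-R_0(D)\ge\frac12\log\frac1{8\epsilon}+\log\kappa-1.09-\frac{13}6\epsilon$, which implies the claim. ∎

### B. A Single Round Protocol

Theorem 1 is matched by a standard device. Each node broadcasts a dithered scalar quantization of its observation [13], and all nodes apply the same vector quantizer to the result. Let

$$
\rho(\eta)=\frac12\log\frac{\pi e}{6(1-e^{-2\eta})},
$$

so that $\rho(\eta)=\frac12\log(1/\eta)+O(1)$ for $0<\eta\le1$.

**Theorem 2.** *Let $\eta>0$.*

*(a) For the uniform source and any lattice $\Lambda$, there are single round protocols with outputs in $\Lambda$, loss at most $\epsilon(\Lambda)+\eta+o(1)$ and excess rate at most $\rho(\eta)+o(1)$, as $A\to\infty$.*

*(b) For the Gaussian source and $D<\sigma^2$, there are single round protocols with distortion $D+o(1)$, loss at most $\eta+o(1)$ and excess rate at most $\rho(\eta)+o(1)$, as $n\to\infty$.*

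*Proof:* See Appendix A. ∎

## V. A Lower Bound for Exact Search

We first bound the rate in terms of centered boxes, and then show that these boxes are small when the loss is small.

### A. From Protocols to Centered Boxes

**Lemma 2.** *Let $X$ be uniform on $[0,A]^n$. Let $\{K_y\}$ be countably many convex bodies with disjoint interiors that cover the cube. If a protocol satisfies $X\in K_Y$ almost surely, then*

$$
H(T|S)\ge E\log\frac{A^n}{M_{K_Y}(X)}-n .
$$

*Proof:* Fix $S$ and a transcript of positive probability, with product set $\mathcal R=\prod_i\mathcal A_i$ and output $y$. Let $[a_i,b_i]$ be the smallest closed interval containing almost all of $\mathcal A_i$. Every neighborhood of a corner of $\prod_i[a_i,b_i]$ meets $\mathcal R$ in positive measure. Thus all corners lie in $K_y$, and by convexity so does the whole box.

Given the transcript, $X_i$ is uniform on $\mathcal A_i$. Put $d_i=2\min(X_i-a_i,\,b_i-X_i)$, so that $M_{K_y}(X)\ge\prod_id_i$. The points of $[a_i,b_i]$ with $d_i\le t$ have measure at most $t$. Hence $d_i/|\mathcal A_i|$ stochastically dominates a uniform variable on $[0,1]$, and its logarithm has mean at least $-1$.

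The conditional mean of $\log M_{K_y}(X)$ is therefore at least $\log\operatorname{vol}(\mathcal R)-n$. The lemma follows because $H(T|S)=E\log(A^n/\operatorname{vol}(\mathcal R))$. ∎

### B. Geometric Structure of a Nearly Gaussian Cell

**Theorem 3.** *Every convex body $K$, in every dimension, satisfies*

$$
\beta(K)\ \ge\ \log\frac1{\epsilon(K)}-20 .
$$

The proof constructs a random supporting hyperplane of $K$ that passes close to a typical point and has a normal with few small coordinates. Such a hyperplane constrains almost every side of a centered box.

*Proof:* Write $\epsilon=\epsilon(K)$. Since $\beta(K)\ge0$, we may assume that $\epsilon\le1$. Normalize $K$ so that $EU=0$ and $E\|U\|^2=n$. Then

$$
h(U)=\log\operatorname{vol}(K)=n\big(\tfrac12\log(2\pi e)-\epsilon\big),\qquad \mathrm{KL}\big(U\|\mathcal N(0,I)\big)=n\epsilon. \tag{9}
$$

Write $r_i=r_i(U)$.

*Step 1: a random normal vector.* Let $s>0$ and $W=U+\sqrt s\,Z$, where $Z$ is an independent standard normal vector. Let $f_s$ be the density of $W$, and put

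$$
g=-\nabla\log f_s(W),\qquad J=E\|g\|^2 .
$$

Integration by parts gives $E\langle g,W\rangle=n$. Differentiating the convolution that defines $f_s$ gives $g=E[Z|W]/\sqrt s$, so that $E\langle g,\sqrt sZ\rangle=sJ$. Therefore

$$
E\langle g,U\rangle=n-sJ. \tag{10}
$$

By de Bruijn's identity, $\frac d{ds}h(W)=J/2$, and the Fisher information $J$ is nonincreasing in $s$ [14]. Together with (9) and the Gaussian maximum entropy bound, this gives

$$
sJ\le2\big(h(W)-h(U)\big)\le n\big(\log(1+s)+2\epsilon\big)\le n(s+2\epsilon). \tag{11}
$$

In particular,

$$
E\|g-W\|^2=J-2n+n(1+s)\le n\Big(\frac{2\epsilon}s+s\Big). \tag{12}
$$

*Step 2: the supporting hyperplane with normal $g$ is close to $U$.* Let $\ell(v)=\max_{x\in K}\langle v,x\rangle$. Let $\nu(x)$ be the outer unit normal of $K$, and let $\varphi_s$ be the $\mathcal N(0,sI)$ density. The divergence theorem gives

$$
-\nabla f_s(w)=\frac1{\operatorname{vol}(K)}\int_{\partial K}\nu(x)\,\varphi_s(w-x)\,dx,
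$$

where the integral is with respect to surface measure. The function $\ell$ is convex and positively homogeneous, and $\ell(\nu(x))=\langle\nu(x),x\rangle$. Hence

$$
E\,\ell(g)=\int\ell\big(-\nabla f_s(w)\big)\,dw\le\frac1{\operatorname{vol}(K)}\int_{\partial K}\langle\nu(x),x\rangle\,dx=n .
$$

Every corner of the box $U+\prod_i[-r_i,r_i]$ lies in $K$, so $\ell(g)\ge\langle g,U\rangle+\sum_i|g_i|r_i$. By (10) and (11),

$$
E\sum_i|g_i|\,r_i\le sJ\le n(s+2\epsilon). \tag{13}
$$

*Step 3: a tail bound for a random side.* Let $I$ be uniform on $\{1,\dots,n\}$ and independent of $(U,Z)$. By (9) and data processing, the relative entropy of $W$ with respect to $n$ independent $\mathcal N(0,1+s)$ variables is at most $n\epsilon$. Superadditivity with respect to a product measure, followed by convexity, gives $\mathrm{KL}(W_I\|\mathcal N(0,1+s))\le\epsilon$. By Pinsker's inequality, for $\tau>0$,

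$$
\Pr\{|W_I|\le2\tau\}\le1.6\,\tau+\sqrt{\epsilon/2}.
$$

If $r_I>\epsilon t$, then $|W_I|\le2\tau$, or $|g_I-W_I|\ge\tau$, or $|g_I|r_I\ge\tau\epsilon t$. Applying Markov's inequality to (12) and (13), we get

$$
\Pr\{r_I>\epsilon t\}\le1.6\,\tau+\sqrt{\epsilon/2}+\frac{2\epsilon/s+s}{\tau^2}+\frac{s+2\epsilon}{\tau\epsilon t}.
$$

The left side does not depend on $s$ or $\tau$. For $1\le t\le1/\epsilon$, choose $s=\epsilon t^{1/2}\le t^{-1/2}$ and $\tau=t^{-1/6}$. Then

$$
\Pr\{r_I>\epsilon t\}\le1.6\,t^{-1/6}+t^{-1/2}+3t^{-1/6}+3t^{-1/3}\le9t^{-1/6}. \tag{14}
$$

*Step 4: integration.* By (14),

$$
E\log^+\frac{\min(r_I,1)}\epsilon\le\int_0^\infty\min(1,9e^{-v/6})\,dv=6\log9+6<19.2 .
$$

Given the other coordinates, $U_i$ is uniform on an interval, and $r_i$ is at most its distance to the nearer endpoint. The mean square of that distance equals the conditional variance of $U_i$. Thus $Er_I^2\le1$, and $E\log^+r_I\le Er_I^2/(2e)<0.2$.

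It follows that $E\log r_I\le\log\epsilon+19.4$. By (2) and (9),

$$
\beta(K)=\tfrac12\log(2\pi e)-\epsilon-\log2-E\log r_I\ge\log(1/\epsilon)-20 .\qquad∎
$$

### C. The Converse

**Theorem 4.** *(a) Let the source be uniform. Consider a quantizer whose cells in $[0,A]^n$ are convex, for example the nearest codeword rule of any discrete codebook. If a protocol computes this quantizer almost surely and has loss at most $\epsilon$ at distortion $D$, then*

$$
\zeta-R_0(D)\ge\log(1/\epsilon)-21 .
$$

*(b) Every lattice satisfies*

$$
c(\Lambda)\ \ge\ \beta(\Lambda)-1\ \ge\ \log\frac1{\epsilon(\Lambda)}-21 .
$$

*Proof:* (a) Let $K_y$ be the closures of the cells of positive volume. Given $Y=y$, the source is uniform on $K_y$. Lemma 2 therefore reads

$$
\zeta\ge\tfrac1nH(Y)+E\beta(K_Y)-1 .
$$

The left side of (6) is nonnegative, so $H(Y)\ge nR_0(D)$. By (1) and (6), $E\epsilon(K_Y)\le\epsilon$. Theorem 3 and Jensen's inequality now give $E\beta(K_Y)\ge\log(1/\epsilon)-20$.

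(b) Apply Lemma 2 with $K_y=\mathcal V+y$, and let $A\to\infty$. The function $\log(\operatorname{vol}(\mathcal V)/M_{\mathcal V}(x-y_v(x)))$ is nonnegative and periodic, with average $n\beta(\Lambda)$. This proves the first inequality. The second is Theorem 3. ∎

**Remark 1.** Along any sequence of lattices whose normalized second moment tends to $1/(2\pi e)$, the cost $c(\Lambda)$ tends to infinity. No choice of basis, rotation or protocol avoids this.

## VI. Infinite Round Interactive Protocols

### A. Description of the Weighted Bisection Protocol

The box that certifies the answer in Lemma 2 has a shape that depends on $x$, and no node knows this shape. The following protocol nevertheless comes close to the lower bound.

In Stage-I, let $r^0=r(0)$ describe the largest box in $\mathcal V$ centered at the origin. Node $i$ broadcasts $\lfloor x_i/(2r_i^0)\rfloor$. This confines $x$ to a box with sides $2r_i^0$.

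In Stage-II, the nodes maintain a closed box $\mathcal B\ni x$ with sides $w_1,\dots,w_n$. Let $\mathcal C$ be the finite set of lattice points whose Voronoi cells meet the interior of $\mathcal B$. The nodes repeat the following steps.

1. If $\mathcal C$ has one element, output it and stop.
2. Choose, by a fixed rule, $y',y''\in\mathcal C$ that maximize $\sum_iw_i|y_i'-y_i''|$. Call the maximum $\Delta$.
3. Using fresh shared randomness, select node $i$ with probability $p_i=w_i|y_i'-y_i''|/\Delta$.
4. Node $i$ broadcasts one bit that identifies the half of its interval containing $x_i$, and $\mathcal B$ is halved accordingly.

When the protocol stops, $\mathcal B$ lies in one Voronoi cell, so the output is correct.

### B. Communication Rate Calculation

A bit is wasted if its sender's interval is already much shorter than the corresponding side of the best box at $x$. The choice in Step 2 limits this waste for all possible inputs at once.

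**Lemma 3.** *Let $x\in\mathcal B$ lie in the interior of $\mathcal V+y$, and let $r$ be feasible at $x$ for this cell. If the protocol has not stopped, then*

$$
\sum_ip_i\frac{r_i}{w_i}\le2 .
$$

*Proof:* Note that $y\in\mathcal C$. For $z\in\mathcal C$, the function

$$
F(\xi)=\tfrac12\big(\|\xi-z\|^2-\|\xi-y\|^2\big)
$$

is affine with gradient $y-z$. It is nonnegative on $\mathcal V+y$, and nonpositive at some point of $\mathcal B$. Hence

$$
\sum_ir_i|y_i-z_i|\le F(x)\le\sum_iw_i|y_i-z_i|\le\Delta .
$$

Taking $z=y'$ and $z=y''$ and using the triangle inequality gives $\sum_ir_i|y_i'-y_i''|\le2\Delta$, as required. ∎

**Theorem 5.** *Every lattice, in every dimension, satisfies*

$$
\beta(\Lambda)-1\ \le\ c(\Lambda)\ \le\ \beta(\Lambda)+\log\big(\beta(\Lambda)+2\big)+2.5 ,
$$

*and the weighted bisection protocol meets the upper bound.*

*Proof:* The lower bound is Theorem 4(b). For the upper bound, fix $x$ in the interior of a cell $\mathcal V+y$. Put

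$$
r=r(x-y),\qquad b=b(x)=\frac1n\log\frac{M_{\mathcal V}(0)}{M_{\mathcal V}(x-y)},\qquad \Phi=\frac1n\sum_i\frac{2r_i}{w_i}.
$$

Since $\mathcal V$ is convex and symmetric, $r$ is also feasible at the origin, so $b\ge0$. First-order optimality of $r^0$ gives $\sum_i(r_i-r_i^0)/r_i^0\le0$. Thus $\Phi\le1$ at the start of Stage-II. By Lemma 3, each step increases $\Phi$ by at most $4/n$ in conditional expectation.

Let $N$ be the number of Stage-II bits and let $N_m=\min(N,m)$. After $N_m$ steps,

$$
E\Phi\le1+\frac4nEN_m,\qquad \Phi^n\ge\prod_i\frac{2r_i}{w_i}=2^{N_m}e^{-nb},
$$

where the second relation uses the arithmetic-geometric mean inequality. Put $\mu=(EN_m)(\log2)/n$. Taking logarithms and using Jensen's inequality, we obtain

$$
\mu\le b+\log(1+6\mu). \tag{15}
$$

Since $\log(1+6\mu)\le\mu/2+1.6$, we have $\mu\le2b+3.2$. Substituting this in (15) and letting $m\to\infty$ gives

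$$
\frac{\log2}{n}\,EN\le b+\log(b+2)+2.5 . \tag{16}
$$

In particular, the protocol stops almost surely.

Stage-I has entropy at most $\log(A^n/M_{\mathcal V}(0))+o(1)$. Given $S$ and Stage-I, the Stage-II strings are prefix-free, so their entropy is at most $\log 2$ times their mean length. Let $\bar b$ be the average of $b$ over $\mathcal V$. Averaging (16) and using Jensen's inequality gives

$$
c(\Lambda)\le\frac1n\log\frac{\operatorname{vol}(\mathcal V)}{M_{\mathcal V}(0)}+\bar b+\log(\bar b+2)+2.5 .
$$

The first two terms are nonnegative and sum to $\beta(\Lambda)$, which completes the proof. ∎

### C. The Optimal Tradeoff

For the lattices used next, it is enough to let every node send one bit per round, as in the bit-exchange protocol of [1]. The following estimate is essentially that for dyadic partitions in [9].

**Lemma 4.** *Suppose that $\mathcal V\supset[-w/2,w/2]^n$ and that $x$ has been confined to a cube of side $w$. If all sides are halved in each round, then $y_v(x)$ is determined after at most*

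$$
L(x)=2+\log_2\frac1{1-\|x-y_v(x)\|_{\mathcal V}}
$$

*rounds. Consequently $c(\Lambda)\le\frac1n\log\operatorname{vol}(\mathcal V)-\log w+\log n+2.4$.*

*Proof:* After $j$ rounds the cube lies in $x+2^{1-j}\mathcal V$. This set lies in the cell of $x$ once $2^{1-j}\le1-\|x-y_v(x)\|_{\mathcal V}$. The initial cube costs $\log(A/w)+o(1)$ per node, and (3) bounds the mean of $L$. ∎

For the uniform source in dimension $n$, let $c_{\rm any}(n,\epsilon)$ be the infimum of the excess rate over all $A$, all $D$ and all protocols with loss at most $\epsilon$. Let

$$
c_{\rm exact}(n,\epsilon)=\inf\{c(\Lambda):\Lambda\subset\mathbb R^n,\ \epsilon(\Lambda)\le\epsilon\}.
$$

**Theorem 6.** *There is an absolute constant $C$ such that, for $0<\epsilon\le0.1$ and $n\ge C\epsilon^{-1}\log(1/\epsilon)$,*

$$
\frac12\log\frac1\epsilon-2.5\ \le\ c_{\rm any}(n,\epsilon)\ \le\ \frac12\log\frac1\epsilon+0.3,
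$$

$$
\log\frac1\epsilon-21\ \le\ c_{\rm exact}(n,\epsilon)\ \le\ \log\frac1\epsilon+\log\log\frac1\epsilon+C .
$$

*One lattice serves for both upper bounds.*

*Proof:* The lower bounds follow from Theorems 1 and 4.

Let $\varrho_k$ be the radius of the ball of unit volume in $\mathbb R^k$. By Stirling's formula,

$$
0\le\log(2\pi e\varrho_k^2/k)=O\big((\log k)/k\big).
$$

We use two facts about a Haar-random lattice of unit covolume in $\mathbb R^k$.

- By Ordentlich, Regev and Weiss [15, Theorem 1.2], there is an absolute constant $C_1$ such that its covering radius is at most $(C_1k^3)^{1/k}\varrho_k$ with probability tending to one.
- By Siegel's mean value theorem [16], it has a nonzero point of norm at most $\varrho_k/2$ with probability at most $2^{-k}$.

Hence, for every large $k$, there is a lattice $\Lambda_k$ of unit covolume with $\epsilon(\Lambda_k)=O((\log k)/k)$ whose Voronoi cell contains the ball of radius $\varrho_k/4$. That ball contains a centered cube of side $1/9$, so Lemma 4 gives $c(\Lambda_k)\le\log k+5$.

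Choose $k=O(\epsilon^{-1}\log(1/\epsilon))$ such that $\epsilon(\Lambda_j)\le\epsilon/4$ for all $j\ge k$. Any $n\ge k$ is a sum of integers in $[k,2k)$. Let $\Lambda$ be the orthogonal sum of the corresponding lattices. It has unit covolume, and its second moment is a weighted average of theirs, so $\epsilon(\Lambda)\le\epsilon/4$.

Searching the summands separately gives $c(\Lambda)\le\log(2k)+5$. Theorem 2(a) with $\eta=\epsilon/2$ gives $c_{\rm any}(n,\epsilon)\le\rho(\epsilon/2)\le\frac12\log(1/\epsilon)+0.3$. ∎

## VII. Codes and Lattices for Communication

The suggestion in [1] also concerns lattices that are good for communication. Whether it holds depends on the figure of merit.

### A. Gap to Capacity

Let $V$ be uniform on a codebook of $e^{nR}$ points of $\mathbb R^n$, with $E\|V\|^2\le nP$. Node $i$ observes $X_i=V_i+Z_i$, where the $Z_i$ are independent standard normal noise variables. The nodes run a protocol as in Sec. III-A, with $S$ independent of $(V,Z)$, and $P_e=\Pr\{Y\ne V\}$. The capacity is $\mathsf C=\frac12\log(1+P)$.

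**Theorem 7.** *If $\epsilon>0$ and $(1-P_e)R-(\log2)/n\ge\mathsf C-\epsilon$, then*

$$
\zeta-\mathsf C\ \ge\ \frac12\log\frac1\epsilon+\log\frac P{1+P}-2.2\,(1+\epsilon).
$$

*Conversely, for $0<\epsilon<\mathsf C$ there are codes of rate at least $\mathsf C-\epsilon$ and single round protocols with $\zeta-\mathsf C\le\rho(\epsilon)$ and $P_e\to0$ as $n\to\infty$.*

*Proof:* See Appendix B. ∎

### B. Nominal Coding Gain

The nominal coding gain of a lattice with minimum distance $d_{\min}$ is $d_{\min}^2/\operatorname{vol}(\mathcal V)^{2/n}$. In the plane, the hexagonal lattice maximizes both this gain and the granular gain. In high dimensions the two gains behave differently.

**Theorem 8.** *There are lattices $\Lambda_n\subset\mathbb Z^n$ with nominal coding gain at least $(1-o(1))n^{1/3}$ and $c(\Lambda_n)\to0$.*

*Proof:* See Appendix C. ∎

## VIII. Discussion

The factor of two in Theorem 6 has a simple interpretation. Normalize the distortion to one, and suppose that the protocol ends with intervals of length about $w$. An approximate rule is affected by typical points of the final box, which contribute a loss of order $w^2$. An exact rule must also accommodate the farthest corner, where the squared error per coordinate is larger by order $w$. The resolutions needed are therefore $\sqrt\epsilon$ and $\epsilon$, respectively. Theorems 1 and 4 show that neither interaction nor disconnected sets $\mathcal A_i$ can improve these exponents.

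The constant in Theorem 3 has not been optimized, so Theorem 4 describes growth as $\epsilon\to0$ and does not rank the familiar low-dimensional lattices. We have not determined whether the $\log\log(1/\epsilon)$ term in Theorem 6, or the logarithmic term in Theorem 5, is necessary. Our protocols economize on communication only, and their local computations may take exponential time.

## IX. Summary and Conclusions

We have shown that granular gain has a communication price under every interactive protocol. For a uniform source in large dimensions, a quantizer within $\epsilon$ of the Shannon lower bound costs $\frac12\log(1/\epsilon)+O(1)$ excess nats per node, and one round suffices. Requiring the exact nearest lattice point doubles the leading term. For an individual lattice, the cost of exact search is given, up to a logarithmic correction, by the largest centered boxes in its Voronoi cell. The trend observed in the plane in [1] thus holds asymptotically for the distance to the Shannon limits, whereas an unbounded nominal coding gain can be had at vanishing excess cost per node.

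## Appendix A: Proof of Theorem 2

Let $w>0$ and $\delta=w^2/12$. Let the $S_i$ be independent and uniform on $[-w/2,w/2]$. Node $i$ broadcasts the integer $T_i$ nearest to $(X_i+S_i)/w$, and all nodes form $X_i'=wT_i-S_i$. By [13], $X'-X$ is uniform on $[-w/2,w/2]^n$ and independent of $X$, and

$$
H(T_i|S_i)=h(X_i')-\log w. \tag{17}
$$

(a) Take $\delta=(e^{2\eta}-1)D_{\mathcal V}$ and output $Y=y_v(X')$. Given $X'-X$, the vector $X'$ is uniform on a translate of the cube. Hence, as $A\to\infty$, the conditional law of $X'-Y$ tends in total variation to the uniform law on $\mathcal V$, which has mean zero. The distortion therefore tends to $D=D_{\mathcal V}+\delta=e^{2\eta}D_{\mathcal V}$.

The output takes at most $(1+o(1))A^n/\operatorname{vol}(\mathcal V)$ values, so the loss is at most $\epsilon(\Lambda)+\eta+o(1)$. Finally, $\zeta\le\log(A/w)+o(1)$, and

$$
\log\frac Aw-R_0(D)=\frac12\log\frac{\pi eD}{6\delta}=\rho(\eta).
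$$

(b) Choose $\delta,v>0$ with $\delta+v=\sigma^2D/(\sigma^2-D)$ and $v/(\delta+v)=e^{-2\eta}$. Consider the test channel

$$
\hat X=\frac{\sigma^2}{\sigma^2+\delta+v}\,(X_1'+\sqrt v\,Z),
$$

with $Z$ an independent standard normal variable. It satisfies $E(X_1-\hat X)^2=D$ and

$$
I(X_1';\hat X)\le\frac12\log\frac{\sigma^2+\delta+v}v=R_0(D)+\eta .
$$

Apply the source coding theorem [17] to the memoryless source $X'$ with distortion measure $E[(X_1-y)^2|X_1'=x']$. It provides quantizers $Y=Y(X')$ with rate at most $R_0(D)+\eta+o(1)$ and distortion at most $D+o(1)$. By (17),

$$
\zeta\le\frac12\log\frac{2\pi e(\sigma^2+\delta)}{12\delta}\le R_0(D)+\rho(\eta).\qquad∎
$$

## Appendix B: Proof of Theorem 7

Assume that $\zeta<\infty$. Fano's inequality gives $I(V;T|S)\ge n(\mathsf C-\epsilon)$.

Let $Q=\mathcal N(0,(1+P)I)$ and let $\mathcal R=\prod_i\mathcal A_i$ be the product set of the transcript. Let $p_i$ and $q_i$ be the densities of $\mathcal N(V_i,1)$ and $\mathcal N(0,1+P)$ conditioned on $\mathcal A_i$. The power constraint and the chain rule, as in (7), give

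$$
n\mathsf C\ge E\,\mathrm{KL}\big(\mathcal N(V,I)\|Q\big)=E\log\frac{\Pr\{T|V,S\}}{Q(\mathcal R)}+\sum_iE\,\mathrm{KL}(p_i\|q_i).
$$

For fixed $S$ the numbers $Q(\mathcal R)$ sum to at most one, so the first term on the right is at least $I(V;T|S)$. Hence $\sum_iE\,\mathrm{KL}(p_i\|q_i)\le n\epsilon$.

Apply Lemma 1 with $a=P/(1+P)$ and $m=V_i/a$. Given $V$, the variable $X_i-m$ is normal with unit variance. Thus $E\log|X_i-m|\ge-1.09$, by (4) and Jensen's inequality. Also,

$$
\sum_iE\log\frac1{p_i(X_i)}=\frac n2\log(2\pi e)-H(T|V,S).
$$

Averaging the lemma therefore gives

$$
\frac1nH(T|V,S)\ge\frac12\log\frac1{8\epsilon}+\log a-1.09-\frac\epsilon6 .
$$

Adding $\frac1nI(V;T|S)\ge\mathsf C-\epsilon$ proves the lower bound.

For achievability, use the messages of Appendix A with $\delta=e^{2\epsilon}-1$. The channel from $V_i$ to $X_i'$ has independent additive noise of variance $1+\delta$. Gaussian noise is the worst additive noise of a given variance [18], so the capacity of this channel is at least

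$$
\tfrac12\log\big(1+P/(1+\delta)\big)>\mathsf C-\epsilon .
$$

By (17) and concavity of the logarithm,

$$
\zeta\le\frac12\log\frac{2\pi e(1+P+\delta)}{12\delta}\le\mathsf C+\rho(\epsilon).\qquad∎
$$

## Appendix C: Proof of Theorem 8

*The lattice.* Let $n$ be large and $m=\lceil n^{1/3}\rceil$. Choose a prime $q$ between $4(2n+1)^m$ and $8(2n+1)^m$, and put

$$
k=\lceil\log_2(4qn)\rceil=O(n^{1/3}\log n),\qquad \delta=2k/n .
$$

Then $q^{1/n}\to1$ and $k\delta=O(n^{-1/3}\log^2n)$. For $a$ uniform on $\mathbb Z_q^n$, let

$$
\Lambda=\{z\in\mathbb Z^n:\langle a,z\rangle\equiv0\pmod q\}.
$$

Its covolume is at most $q$. An integer vector with $\|z\|^2\le m$ is a sum of $m$ elements of $\{0,\pm e_1,\dots,\pm e_n\}$, so there are at most $(2n+1)^m$ such vectors. Each nonzero one lies in $\Lambda$ with probability $1/q$. Thus $d_{\min}^2>m$ with probability at least $3/4$, and in that case the coding gain is as claimed.

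*A nearby lattice point.* Since $q\mathbb Z^n\subset\Lambda$, periodic averages may be computed with $X$ uniform on $[-\frac12,q-\frac12)^n$. Let $z$ be the nearest integer vector to $X$, and put

$$
u_i=1-2|X_i-z_i|,\qquad \theta_i=\operatorname{sgn}(X_i-z_i).
$$

The $u_i$ are independent, uniform on $[0,1]$, and independent of $z$. Changing $z_i$ to another integer increases $\|X-z\|^2$ by at least $u_i$, with equality for $z_i+\theta_i$.

Let $F=\{i:u_i\le\delta\}$. Let $\mathcal G$ be the event that $z+\sum_{i\in F'}\theta_ie_i\in\Lambda$ for some $F'\subset F$ with $|F'|\le k$.

By Chernoff's bound, $\Pr\{|F|<k\}\le e^{-k/4}$. When $|F|\ge k$, take its first $k$ elements. Except with probability $q^{k-n}$, some coordinate of $z$ outside these $k$ is nonzero modulo $q$. The $2^k$ vectors obtained from subsets of the chosen elements then share that nonzero coordinate and are distinct modulo $q$. They are therefore pairwise linearly independent over $\mathbb Z_q$.

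Over the choice of $a$, their memberships in $\Lambda$ are thus pairwise independent events of probability $1/q$. By Chebyshev's inequality, the probability that none occurs is at most $q2^{-k}\le1/(4n)$. Hence $\Pr_{a,X}(\mathcal G^c)\le1/(2n)$ for large $n$. By Markov's inequality we may fix $a$ such that $d_{\min}^2>m$ and $\Pr_X(\mathcal G^c)\le1/n$.

*The protocol.* Node $i$ broadcasts $z_i$, at a cost of $\log A+o(1)$. This exceeds $\frac1n\log(A^n/\operatorname{vol}(\mathcal V))$ by at most $(\log q)/n+o(1)$.

It also broadcasts which of $[0,\delta]$, $(\delta,k\delta]$ and $(k\delta,1]$ contains $u_i$, together with $\theta_i$ in the first case. This message has four values, one of which has probability $1-k\delta$. Its entropy therefore tends to zero as $n\to\infty$. All nodes can now decide whether $\mathcal G$ holds.

On $\mathcal G$, some lattice point has squared distance at most $\|X-z\|^2+k\delta$ from $X$. The nearest lattice point must then agree with $z$ wherever $u_i>k\delta$. Comparisons between such lattice points do not involve those coordinates, so the corresponding nodes fall silent. The remaining nodes send one bit per round until the answer is determined. Outside $\mathcal G$, all nodes send one bit per round.

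Because $\Lambda\subset\mathbb Z^n$, we have $\mathcal V\supset[-\frac12,\frac12]^n$. In both cases Lemma 4 bounds the number of rounds by $L(X)$. Since $\Pr\{1-\|U\|_{\mathcal V}<t\}\le nt$, we have $EL^2=O(\log^2n)$.

The fraction $\alpha$ of active nodes satisfies $E\alpha^2\le E\alpha\le k\delta+1/n$. By the Cauchy–Schwarz inequality, the remaining number of bits per node has mean at most

$$
\sqrt{E\alpha^2\,EL^2}=O(n^{-1/6}\log^2n).
$$

All three contributions to the excess cost tend to zero, so $c(\Lambda)\to0$. ∎

## References

[1] V. A. Vaishampayan and M. F. Bollauf, "Interactive nearest lattice point search in a distributed setting: Two dimensions," arXiv:1801.10491.

[2] H. Gish and J. N. Pierce, "Asymptotically efficient quantizing," *IEEE Trans. Inf. Theory*, vol. 14, no. 5, 1968.

[3] R. Zamir and M. Feder, "On lattice quantization noise," *IEEE Trans. Inf. Theory*, vol. 42, no. 4, 1996.

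[4] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge Univ. Press, 1997.

[5] A. Orlitsky and A. El Gamal, "Average and randomized communication complexity," *IEEE Trans. Inf. Theory*, vol. 36, no. 1, 1990.

[6] M. F. Bollauf, V. A. Vaishampayan and S. I. R. Costa, "On communication for distributed Babai point computation," arXiv:2008.13075.

[7] V. A. Vaishampayan, "Towards a converse for the nearest lattice point problem," arXiv:1711.04714.

[8] V. A. Vaishampayan, "Classification in a large network," arXiv:1902.05531.

[9] C. T. Li and A. El Gamal, "Distributed simulation of continuous random variables," arXiv:1601.05875.

[10] V. Misra, V. K. Goyal and L. R. Varshney, "Distributed scalar quantization for computing: High-resolution analysis and extensions," *IEEE Trans. Inf. Theory*, vol. 57, no. 8, 2011.

[11] J. Z. Sun and V. K. Goyal, "Distributed quantization networks," arXiv:1210.8400.

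[12] A. Kartowsky and I. Tal, "Greedy-merge degrading has optimal power-law," *IEEE Trans. Inf. Theory*, vol. 65, no. 2, 2019.

[13] R. Zamir and M. Feder, "On universal quantization by randomized uniform/lattice quantizers," *IEEE Trans. Inf. Theory*, vol. 38, no. 2, 1992.

[14] A. J. Stam, "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Information and Control*, vol. 2, 1959.

[15] O. Ordentlich, O. Regev and B. Weiss, "New bounds on the density of lattice coverings," *J. Amer. Math. Soc.*, vol. 35, 2022; arXiv:2006.00340.

[16] C. L. Siegel, "A mean value theorem in geometry of numbers," *Ann. of Math.*, vol. 46, 1945.

[17] T. Berger, *Rate Distortion Theory*. Prentice-Hall, 1971.

[18] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
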